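# How far a sensing dictionary can improve block orthogonal matching pursuit under a restricted isometry condition

Claude

*Autonomous unpublished manuscript*

**A sensing dictionary replaces the ordinary dictionary in the selection step of block orthogonal matching pursuit (BOMP). We study what it can achieve in the worst case over dictionaries with blocks of size $p$ that have the block restricted isometry property of order $L$ with a fixed constant. For normalized sensing dictionaries, the smallest spectral norm of the cross blocks that can be guaranteed has order $\min\{1,\sqrt{p/L}\}$. If a correct block must win the selection by a fixed factor and $L/p$ is large, the number of blocks that can be guaranteed has order $\sqrt{L/p}$. Thus the known rate $\sqrt L$ for $p=1$ does not extend to blocks. Without such a margin, the guaranteed number is unbounded exactly when $L/p$ is unbounded. The obstruction is a union of two orthonormal bases with rank-one cross blocks, and a greedy algorithm gives the matching sensing dictionary.**

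**Key words:** Block-sparsity, sensing dictionary, cross block-coherence, restricted isometry property, lower bound.

## INTRODUCTION

BOMP reconstructs a block-sparse vector $x$ from $y=\Phi x$ by repeatedly choosing the block of $\Phi$ most correlated with the residual (Eldar et al., 2010). Schnass and Vandergheynst (2008) proposed computing such correlations with a second matrix $\Psi$, the sensing dictionary. Huang et al. (2011) carried this idea over to blocks. They proved recovery when the cross block-coherence of $\Psi$ and $\Phi$ is small, and they searched for $\Psi$ by alternating projection. Their work leaves open how small this coherence can be made for a dictionary that is good for sparse recovery.

The usual measure of such a dictionary is its restricted isometry constant $\delta_L$. For $\Psi=\Phi$, the sharp condition is $\delta_{K+1}<1/\sqrt{K+1}$ (Wen et al., 2019), which covers only boundedly many blocks when the constant is fixed. For blocks of size one, a sensing dictionary does much better. Juditsky and Nemirovski (2011) showed, in different language, that $\delta_L\le1/4$ yields a sensing dictionary that handles on the order of $\sqrt L$ atoms. Their conditions were extended to blocks by Juditsky et al. (2012). The Welch-type bounds on block-coherence (Eldar et al., 2010; Calderbank et al., 2015) are also consistent with a rate of $\sqrt L$ blocks.

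In this paper we show that this rate fails for blocks of size $p$. For the coherence condition, and for selection with a fixed margin, the worst-case rate is $\sqrt{L/p}$. The loss is most visible at $L=p$. For every fixed $\delta>0$ and every $p$, we obtain a dictionary with $O(p^2)$ rows and $\delta_p\le\delta$. If $\delta<\sqrt2-1$, mixed $\ell_2/\ell_1$ minimization recovers all signals with $\lfloor p/2\rfloor$ blocks in it (Eldar and Mishali, 2009). Yet for every sensing dictionary of the same size, some signal with $O(1)$ blocks makes an incorrect block win or tie at the first step. The implied constants depend only on $\delta$. Theorem 6 collects the results.

## BLOCK-SPARSE MODEL AND SENSING DICTIONARY

Let $\Phi=[\Phi[1]\ \cdots\ \Phi[N]]$ with $\Phi[i]\in\mathbb C^{d\times p}$. The support of $x\in\mathbb C^{Np}$ is the set of indices of its non-zero blocks $x[i]$, and $\Phi_S$ consists of the blocks indexed by $S$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $L\le N$, the constant $\delta_L$ is the least $\delta$ such that

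$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2 \tag{1}$$

whenever $x$ has at most $L$ non-zero blocks.

Unless stated otherwise, $\Psi$ has the same size as $\Phi$. We call $\Psi^H[i]y$ the response of block $i$ to $y$. The modified BOMP selects the block whose response to the residual has the largest norm, and then updates the residual by least squares. We exclude blocks that have already been selected. This convention does not affect our negative results, which concern the first step.

Put $G[i,j]=\Psi^H[i]\Phi[j]$ and $D_j=G[j,j]$. We call $\Psi$ normalized if every $D_j$ equals $I_p$. The cross block-coherence is defined by

$$p\tilde\mu_B=\max_{i\ne j}\|G[i,j]\|.$$

Let $\tilde\nu$ be the largest modulus of an off-diagonal entry of any $D_j$. When $G$ has unit diagonal, the condition of Huang et al. (2011, Theorem 2) reads

$$(2K-1)\,p\tilde\mu_B<1-(p-1)\tilde\nu. \tag{2}$$

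We also study the selection step itself. For $0<\kappa\le1$, we say that $\Psi$ has property $R(K,\kappa)$ if every $x\neq0$ whose support $T$ has at most $K$ elements satisfies

$$\max_{i\notin T}\|\Psi^H[i]\Phi x\|<\kappa\max_{j\in T}\|\Psi^H[j]\Phi x\|. \tag{3}$$

A maximum over the empty set is zero. Property $R(K,1)$ says that the first selection is correct however ties are broken. Taking $\kappa<1$ asks for a margin, as in the weak greedy selection analysed by Tropp (2004).

## A DICTIONARY WITH RANK-ONE CROSS BLOCKS

### Construction

Let $p,n\ge1$ and let $r\ge2$ be a power of two. Let $H$ be an $r\times r$ orthogonal matrix with entries $\pm r^{-1/2}$. Define $\ell$, $\Lambda$ and $\eta\in(0,1)$ by

$$\ell=\ln(er),\qquad \Lambda=(120\ell)^2,\qquad \eta\ln(e/\eta)=\frac1{100r^2}.$$

The block indices are divided into two *sides*. Each side consists of $r$ *classes*, each class of $p$ *groups*, and each group of $n$ blocks. We write $i\sim j$ if $i$ and $j$ lie on opposite sides.

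Each group $a$ has a class label $s(a)\in\{1,\dots,r\}$ and a vector $f_a\in\mathbb R^p$. The vectors $f_a$ of one class form an orthonormal basis. Each block $i$ has a vector $o_i\in\mathbb R^n$, and the vectors $o_i$ of one group form an orthonormal basis. For $i\in a$ we put $f_i=f_a$ and $s(i)=s(a)$. Summing over one side gives, for every $X\in\mathbb R^{n\times p}$,

$$\sum_af_af_a^T=rI_p,\qquad\sum_i(o_i^TXf_i)^2=r\|X\|_F^2. \tag{4}$$

For $i$ on the first side and $j$ on the second, define

$$U[i,j]=H_{s(i)s(j)}\,(o_i^To_j)\,f_jf_i^T,\qquad\Phi=[\,I_d\ \ U\,]. \tag{5}$$

This dictionary has $d=rp^2n$ rows and $N=2rpn$ blocks. To choose the bases we use the standard net argument (Vershynin, 2018).

**Lemma 1:** Let $h\geq1$, and let $\mathcal X$ and $\mathcal Y$ each be a union of at most $e^h$ real subspaces of dimension at most $h$. Suppose that a random bilinear form $B$ satisfies

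$$\Pr\{B(x,y)>\alpha+t\}\le e^{-t^2/(2\sigma^2)}\qquad(t>0)$$

for all fixed unit vectors $x\in\mathcal X$ and $y\in\mathcal Y$. Then, with probability at least $1-e^{-6h}$, we have $|B(x,y)|\le2\alpha+10\sigma\sqrt h$ for all such vectors.

**Proof:** Take a $1/4$-net with at most $9^h$ points in the unit sphere of each subspace. The supremum of $|B|$ is at most twice the maximum of $B$ over pairs of net points. There are at most $e^{6.4h}$ pairs, so a union bound with $t=5\sigma\sqrt h$ gives the claim. ∎

A uniform unit vector $\theta\in\mathbb R^q$ satisfies $\mathbb Ee^{\theta^Tw}\le e^{\|w\|^2/(2q)}$. Hence, for independent uniformly random orthogonal $q\times q$ matrices $O_b$, the sum $\sum_bz_b^TO_bw_b$ has the tail required in Lemma 1, with $\alpha=0$ and $\sigma^2=\sum_b\|z_b\|^2\|w_b\|^2/q$.

Call two groups $a,b$ on opposite sides *close* if there are $S\subset a$ and $T\subset b$, each of size at most $\eta n$, such that the matrix $(o_i^To_j)_{i\in S,j\in T}$ has spectral norm greater than $1/r$.

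**Lemma 2:** The bases can be chosen with the following properties.

(a) $\|\sum_{a\in A}f_af_a^T\|\le\Lambda$ for every set $A$ of at most $p$ groups on one side.

(b) $\sum_{i\in I}(o_i^TXf_i)^2\le\Lambda\|X\|_F^2$ for every $X$ and every set $I$ of at most $pn$ blocks on one side.

(c) Each group is close to at most $p$ groups.

**Proof:** Choose all bases independently and uniformly.

For (a), apply Lemma 1 on each side to $\sum_aw_af_a^Tx$, where $w$ has at most $p$ non-zero entries. Since $\binom{rp}{p}\le(er)^p$, we may take $h=p\ell$ and $\sigma^2=1/p$. With positive probability, (a) holds with the smaller constant $\lambda=100\ell$. Fix such vectors $f_a$.

For (b), consider $\sum_iw_io_i^TXf_i$, where $w$ has at most $pn$ non-zero entries, and fix $\|w\|=\|X\|_F=1$. The $p$ groups with largest $\|Xf_a\|$ contribute at most $\sqrt\lambda$. Every other group has $\|Xf_a\|^2\le\lambda/p$. Lemma 1 therefore applies with $\alpha=\sqrt\lambda$, $\sigma^2=\lambda/(pn)$ and $h=pn\ell$. It gives the bound $12\sqrt{\lambda\ell}=\sqrt\Lambda$. Thus (b) fails with probability at most $2e^{-6}$.

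Property (c) is vacuous if $\eta n<1$. Otherwise, condition on the basis of a group $a$. For an opposite group $b$, apply Lemma 1 to $\sum_{i\in a,j\in b}w_iw_j'\,o_i^To_j$ on vectors with at most $\eta n$ non-zero entries. Here $h=\eta n\ln(e/\eta)$ and $\sigma^2=1/n$, so $10\sigma\sqrt h=1/r$. Each $b$ is close to $a$ with probability at most $(\eta/e)^6\le(100r^2)^{-6}$, independently of the others. Hence (c) fails with probability at most

$$2rp\,(er)^p(100r^2)^{-6p}<1/2.$$

So (b) and (c) hold together with positive probability. ∎

We fix such bases for the rest of the paper.

### Restricted isometry property

**Theorem 1:** The matrix $U$ is orthogonal, and the dictionary (5) satisfies

$$\delta_L\le4\Lambda/\sqrt r\qquad\text{for }L\le p\max\{1,\eta n\}.$$

**Proof:** Summing first within groups and then within classes, we obtain

$$\sum_jU[i,j]U[i',j]^T=(f_i^Tf_{i'})(o_i^To_{i'})(HH^T)_{s(i)s(i')}I_p.$$

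This is $I_p$ if $i=i'$ and zero otherwise, so $U$ is orthogonal.

It now suffices to prove $|x^TUy|\le4\Lambda/\sqrt r$ for real unit vectors $x,y$ whose supports $S,T$ have at most $L$ blocks. Put $X_a=\sum_{i\in a}o_ix[i]^T$ and $Y_b=\sum_{j\in b}o_jy[j]^T$. Then $\sum_a\|X_a\|_F^2=\sum_b\|Y_b\|_F^2=1$, and

$$|x^TUy|\le r^{-1/2}\sum_{a,b}|\langle X_af_b,Y_bf_a\rangle|. \tag{6}$$

Call a group *heavy* if it contains more than $\eta n$ elements of $S\cup T$. Each side has at most $p$ heavy groups.

The vector $Y_bf_a$ lies in the span of the $o_j$ with $j\in T\cap b$. By Cauchy–Schwarz and parts (a) and (b) of Lemma 2, the terms with $a$ heavy sum to at most

$$\Big(\sum_a\sum_{j\in T}(o_j^TX_af_j)^2\Big)^{1/2}\Big(\sum_b\sum_{a\text{ heavy}}\|Y_bf_a\|^2\Big)^{1/2}\le\Lambda.$$

The same bound holds for the terms with $b$ heavy. The close pairs contribute at most $\Lambda$, by Cauchy–Schwarz and parts (a) and (c).

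Each remaining term is at most $\|X_af_b\|\|Y_bf_a\|/r$. By (4), these terms sum to at most $1$. The sum in (6) is therefore at most $3\Lambda+1$. ∎

For fixed $r$, the order in Theorem 1 is proportional to $d/p$, which is the largest possible order of magnitude.

## LIMITS OF THE MODIFIED BOMP

### Cross block-coherence

In this section $\Phi$ is the dictionary (5). We consider sensing dictionaries for which $D_jw=0$ implies $G[i,j]w=0$. This follows from the hypotheses of each theorem below.

Expanding $\Phi[i]$ in the orthonormal basis on the opposite side gives

$$\Phi[i]=r^{-1/2}\sum_{j\sim i}\pm(o_i^To_j)\,\Phi[j]f_if_j^T.$$

Multiplying by $\Psi^H[i]$, we get

$$D_i=r^{-1/2}\sum_{j\sim i}c_{ij}z_{ij}f_j^T, \tag{7}$$

where

$$c_{ij}=|o_i^To_j|\,\|D_jf_i\|,\qquad z_{ij}=\pm\frac{G[i,j]f_i}{\|D_jf_i\|}.$$

We put $z_{ij}=0$ if the denominator vanishes, and $c_{ij}=0$ if $i$ and $j$ are on the same side.

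Apply (4) and Lemma 2(b) to $X=o_jw^T$, where $w^T$ runs over the real and imaginary parts of the rows of $D_j$. This gives

$$\sum_ic_{ij}^2=r\|D_j\|_F^2,\qquad\sum_{i\in I}c_{ij}^2\le\Lambda\|D_j\|_F^2\quad\text{if }|I|\le pn. \tag{8}$$

By (4), any vectors $w_b$ indexed by the groups of one side satisfy

$$\Big\|r^{-1/2}\sum_bw_bf_b^T\Big\|_F^2\le\sum_b\|w_b\|^2. \tag{9}$$

Write $\Sigma=\sum_i\|D_i\|_F^2$ and $c_i=(c_{ij})_j$.

**Theorem 2:** Suppose that $\Sigma>0$ and that $\|G[i,j]w\|\le\mu\|D_jw\|$ for all $i\ne j$ and all $w$. Then

$$\mu\ge\frac1{\sqrt{rn}}=\frac p{\sqrt d}.$$

**Proof:** We have $\|z_{ij}\|\le\mu$, and $f_j$ is constant on each group. By (7), (9) and Cauchy–Schwarz,

$$\|D_i\|_F^2\le\mu^2\sum_b\Big(\sum_{j\in b}c_{ij}\Big)^2\le\mu^2n\|c_i\|^2.$$

Summing over $i$ and using (8) gives $\Sigma\le\mu^2nr\Sigma$. ∎

In particular, every normalized $\Psi$ has $p\tilde\mu_B\ge p/\sqrt d$. For comparison, the general bound of Eldar et al. (2010) for two orthonormal bases, with $\Psi=\Phi$, is $\sqrt{p/d}$.

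When $G$ has unit diagonal, $\|D_jw\|\ge(1-(p-1)\tilde\nu)\|w\|$. So condition (2) forces $2K-1<\sqrt d/p$ on this dictionary, however $\Psi$ is designed.

### Selection with a margin

Condition (2) is only sufficient, so Theorem 2 does not yet limit the algorithm. For that we need a version of its proof which tolerates a few large cross blocks in each row.

**Lemma 3:** Let $M\ge1$ and $r>16M^4\Lambda$. Suppose that for each $i$ there is a set $J_i$ of at most $pn/(2r)$ blocks such that

$$\|D_i\|_F\le r^{-1/2}\Big[M\Big(\sum_{j\in J_i}c_{ij}^2\Big)^{1/2}+\tfrac12\|c_i\|\Big]. \tag{10}$$

Then $\Sigma=0$.

**Proof:** Squaring (10) gives

$$\|D_i\|_F^2\le\frac{2M^2}r\sum_{j\in J_i}c_{ij}^2+\frac{\|c_i\|^2}{2r}\le\frac{3M^2}r\|c_i\|^2. \tag{11}$$

Let $P$ be the set of blocks that belong to more than $pn$ of the sets $J_i$. Counting memberships shows that $|P|\le N/(2r)=pn$. By (8) and (11),

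$$\sum_{i\in P}\|D_i\|_F^2\le\frac{3M^2\Lambda}r\Sigma.$$

Now sum the first inequality of (11) over all $i$. Use the second part of (8) for $j\notin P$ and the first part for $j\in P$. We obtain

$$\Sigma\le\frac{2M^2}r\big(\Lambda\Sigma+3M^2\Lambda\Sigma\big)+\frac\Sigma2\le\Big(\frac{8M^4\Lambda}r+\frac12\Big)\Sigma.$$

The last factor is less than one. ∎

**Lemma 4:** Suppose that $R(K,\kappa)$ holds with $\kappa<1$, and put $M=(1+\kappa)/(1-\kappa)$. If $x$ has at most $K$ non-zero blocks, then for every $i$,

$$\|\Psi^H[i]\Phi x\|\le M\max_j\|D_jx[j]\|.$$

**Proof:** Write $|y|_\Psi=\max_i\|\Psi^H[i]y\|$. Let $x\neq0$ and $y=\Phi x$. By (3), the maximum is attained at some $j$ in the support of $x$.

Put $y'=y-\Phi[j]x[j]$. Again by (3), we have $\|\Psi^H[j]y'\|\le\kappa|y'|_\Psi$ and $|\Phi[j]x[j]|_\Psi=\|D_jx[j]\|$. Therefore

$$|y|_\Psi\le\|D_jx[j]\|+\kappa\big(|y|_\Psi+\|D_jx[j]\|\big).$$

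Rearranging proves the claim. ∎

**Theorem 3:** Let $\kappa<1$, $M=(1+\kappa)/(1-\kappa)$ and $r>16M^4\Lambda$. Put

$$k=\lceil32M^2r\rceil,\qquad m=\lceil4M\sqrt{rn}\,\rceil,$$

and assume $n\ge2rk$. Then no sensing dictionary for (5) has property $R(km,\kappa)$, even if its blocks may have any number of columns.

**Proof:** Suppose that $\Psi$ has the property. Then every $D_j$ is injective, so $\Sigma>0$. Fix $i$ and omit it from $c_{ij}$ and $z_{ij}$. By Lemma 4, any set $T$ of at most $km$ blocks opposite to $i$ satisfies

$$\Big\|\sum_{j\in T}\alpha_jz_j\Big\|\le M\max_{j\in T}|\alpha_j| \tag{12}$$

for all real $\alpha_j$. We split (7) into three parts, using the sorting device familiar from restricted isometry proofs (Candès, 2008).

Let $J$ index the $k$ largest coefficients $c_j$. Applying (12) to each column gives

$$\Big\|\sum_{j\in J}c_jz_jf_j^T\Big\|_F^2\le M^2\sum_{l=1}^p\max_{j\in J}c_j^2f_j(l)^2\le M^2\sum_{j\in J}c_j^2. \tag{13}$$

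In each opposite group $b$, sort the blocks outside $J$ by decreasing $c_j$ and cut them into runs of length $m$. The last run may be shorter. Let $w_b$ be the sum of $c_jz_j$ over the first run, and let $w_b'$ be the sum over all later runs.

The largest coefficient in a later run is at most the mean of the preceding run. Hence (12) gives $\|w_b'\|\le(M/m)\sum_{j\in b}c_j$, and so

$$\sum_b\|w_b'\|^2\le\frac{M^2n}{m^2}\|c\|^2\le\frac{\|c\|^2}{16r}. \tag{14}$$

Let $\beta_b$ be the largest coefficient in the first run of $b$. For any set $B$ of at most $k$ groups and any signs, (12) gives $\|\sum_{b\in B}\pm w_b\|\le M\max_{b\in B}\beta_b$. Averaging the square over the signs yields

$$\sum_{b\in B}\|w_b\|^2\le M^2\max_{b\in B}\beta_b^2.$$

Sort the groups by decreasing $\beta_b$ and cut them into runs of length $k$. In the first run, $\beta_b^2\le\|c\|^2/k$, because the $k$ largest coefficients were removed. In each later run, $\beta_b^2$ is at most the mean of the squares in the preceding run. Thus

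$$\sum_b\|w_b\|^2\le\frac{2M^2}k\|c\|^2\le\frac{\|c\|^2}{16r}. \tag{15}$$

Equations (7), (9) and (13)–(15) give (10) with $J_i=J$. Since $k\le pn/(2r)$, Lemma 3 gives $\Sigma=0$, a contradiction. ∎

### Selection without a margin

Lemma 4 gives no bound at $\kappa=1$, where all responses may share a large common component. We remove that component by an oblique projection. Such projections also appear in the pursuits of Lee et al. (2013).

**Theorem 4:** Let $n=1$ and $r>16\Lambda^3$. Put $k=16r$, $t=48k^3r^4$ and $K=t+k$. For every $p$, no sensing dictionary of the same size as (5) has property $R(K,1)$.

**Proof:** Suppose that $\Psi$ has the property. Since $\Phi$ is not injective, we must have $N>K$.

*Step 1: Projection.* For $|S|<K$, the square matrix $\Psi_S^H\Phi_S$ is injective by (3). Define

$$Q_S=I-\Phi_S(\Psi_S^H\Phi_S)^{-1}\Psi_S^H,\qquad G^S=\Psi^HQ_S\Phi.$$

The block rows and block columns of $G^S$ indexed by $S$ vanish.

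Let $x\ne0$ be supported in a set $T$ disjoint from $S$, with $|S|+|T|\le K$. Then $Q_S\Phi x=\Phi x'$ for a non-zero $x'$ supported in $S\cup T$, and its responses on $S$ vanish. So (3) gives

$$\max_i\|(G^Sx)[i]\|=\max_{j\in T}\|(G^Sx)[j]\|>0. \tag{16}$$

In particular, $G^S[j,j]$ is invertible for $j\notin S$, and the matrices

$$W^S_{ij}=G^S[i,j]\,G^S[j,j]^{-1}$$

have norm at most one.

*Step 2: Choice of $S$.* Let $|T|=t+1$ and $i\notin T$. For $j\in T$, write $T_j=T\setminus\{j\}$, and let $e_j$ be a unit vector at which $W^{T_j}_{ij}$ attains its norm. The vector

$$y_j=Q_{T_j}\Phi[j]\,G^{T_j}[j,j]^{-1}e_j$$

lies in the range of $\Phi_T$. Its response is $e_j$ at $j$, zero on $T_j$, and $W^{T_j}_{ij}e_j$ at $i$. Apply (3) to $\sum_j\pm y_j$ and average the squared response at $i$ over the signs. This gives

$$\sum_{j\in T}\|W^{T_j}_{ij}\|^2\le1.$$

Sum over all $T$ and $i$, and divide by $\binom Nt$. It follows that some set $S$ of size $t$ satisfies

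$$\sum_{i,j\notin S,\ i\ne j}\|W^S_{ij}\|^2\le N^2/t. \tag{17}$$

Fix this set and write $W_{ij}=W^S_{ij}$.

*Step 3: Every row has few large blocks.* Form a graph on the blocks outside $S$, joining distinct $j,l$ if $\|W_{jl}\|>1/k$ or $\|W_{lj}\|>1/k$. By (17), it has at most $k^2N^2/t$ edges.

Let $T$ be an independent set of size $k$ and let $i\notin S\cup T$. For $j\in T$, take $x[j]=\pm G^S[j,j]^{-1}e_j$, where $e_j$ is now a unit vector at which $W_{ij}$ attains its norm. The blocks of $G^Sx$ on $T$ have norm at most $2$. By (16) and averaging over the signs,

$$\sum_{j\in T}\|W_{ij}\|^2\le4.$$

Therefore the set

$$J_i=\{j\notin S:\ j\sim i,\ \|W_{ij}\|>2/\sqrt k\}$$

contains no independent set of size $k$. It is empty when $i\in S$.

By Turán's theorem, a graph with $q\geq1$ vertices and $E$ edges has an independent set of size at least $q^2/(q+2E)$ (Alon and Spencer, 2008). Since $t\le N$, we obtain

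$$|J_i|^2\le kN+\frac{2k^3N^2}t\le\frac{3k^3N^2}t.$$

Thus $|J_i|\le N/(4r^2)=p/(2r)$.

*Step 4: Contradiction.* Apply (7) to the sensing dictionary $Q_S^H\Psi$, whose cross-Gram matrix is $G^S$. For $j\in J_i$ we have $\|z_{ij}\|\le1$. For all other $j\sim i$ we have $\|z_{ij}\|\le2/\sqrt k=1/(2\sqrt r)$.

Each group is now a single block. Use Lemma 2(a) for the terms in $J_i$ and (9) for the other terms. This gives (10) with $M=\sqrt\Lambda$. By Lemma 3, every $G^S[j,j]$ is zero, which contradicts Step 1. ∎

## ALGORITHM FOR A MATCHING SENSING DICTIONARY

Now let $\Phi$ be any dictionary with $\delta_L\le\delta<1$, where $2\le L\le N$. Each block $\Psi[i]$ is computed as follows.

(1) Start with $S_0=\emptyset$.

(2) Given $S_t$, let $Z_t$ be the matrix of least Frobenius norm such that $\Phi^H[i]Z_t=I_p$ and $\Phi^H[j]Z_t=0$ for all $j\in S_t$.

(3) For $t=0,\dots,L-2$, let $\gamma_t$ be the maximum of $\|\Phi^H[j]Z_t\|_F$ over $j\notin S_t\cup\{i\}$. Add a maximizing index to $S_t$ to obtain $S_{t+1}$.

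(4) Set $\Psi[i]=Z_t$ for an index $t$ minimizing $\gamma_t$.

**Theorem 5:** The resulting $\Psi$ is normalized, satisfies $\|\Psi[i]\|\le(1-\delta)^{-1/2}$, and has

$$\max_{i\ne j}\|G[i,j]\|_F\le\gamma:=\delta\sqrt{\frac{(1+\delta)\,p}{(1-\delta)^3(L-1)}}. \tag{18}$$

It has property $R(K,\kappa)$ if $2K\gamma<\kappa$. If $K\le L$ and $2K\gamma<1-\delta$, the modified BOMP recovers every vector with $K$ non-zero blocks in $K$ steps.

**Proof:** Each $Z_t$ is the minimum-norm solution of a system involving at most $L$ blocks. By (1), it exists and has spectral norm at most $(1-\delta)^{-1/2}$. The solution sets are nested affine spaces, so Pythagoras' theorem gives

$$\sum_{t=0}^{L-2}\|Z_{t+1}-Z_t\|_F^2=\|Z_{L-1}-Z_0\|_F^2.$$

If $j$ is the index added at step $t$, then $\Phi^H[j]Z_{t+1}=0$. Hence $\gamma_t^2\le(1+\delta)\|Z_{t+1}-Z_t\|_F^2$.

Put $S=S_{L-1}$. The columns of $Z_{L-1}-Z_0$ lie in the range of $\Phi_{S\cup\{i\}}$. Also $Z_0=\Phi[i](\Phi^H[i]\Phi[i])^{-1}$ and $\|\Phi_S^H\Phi[i]\|\le\delta$. Therefore

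$$\|Z_{L-1}-Z_0\|_F^2\le\frac{\|\Phi_S^HZ_0\|_F^2}{1-\delta}\le\frac{p\delta^2}{(1-\delta)^3}.$$

So the smallest $\gamma_t$ is at most $\gamma$, which proves (18).

For any vector $h$, each block of $\Psi^H\Phi h$ differs from the corresponding block of $h$ by at most $\gamma\sum_j\|h[j]\|$. The ratio of the two maxima in (3) is thus at most $K\gamma/(1-K\gamma)$. This is less than $\kappa$ when $2K\gamma<\kappa$.

Finally, suppose that a correct set $E$ has been selected, and let $T\ne\emptyset$ be the rest of the support. Put $\beta=\max_{j\in T}\|x[j]\|$. The residual is $\Phi h$, where $h_T=x_T$ and $h_E=-\Phi_E^\dagger\Phi_Tx_T$. By (1), $\|h_E\|\le\delta\|x_T\|/(1-\delta)$, so

$$\sum_j\|h[j]\|\le\Big(|T|+\frac\delta{1-\delta}\sqrt{|E||T|}\Big)\beta\le\frac{K\beta}{1-\delta}.$$

Every response is therefore within less than $\beta/2$ of the corresponding block of $h$. The next selected block lies in $T$, and induction completes the proof. ∎

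The bound (18) is in the Frobenius norm, which is the criterion used in the design problem of Huang et al. (2011). Theorem 2 bounds the spectral norm from below. For fixed $\delta$ and $L\geq p$, the two criteria thus have the same worst-case order.

### The resulting orders

Let $\mathcal D(p,L,\delta)$ be the set of dictionaries with block size $p$, at least $L$ blocks and $\delta_L\le\delta$. Define

$$\mu^*=\sup_{\Phi\in\mathcal D}\ \inf_{\Psi\text{ normalized}}p\tilde\mu_B.$$

Let $K_\kappa$ be the largest $K\geq0$ such that every $\Phi\in\mathcal D$ has a sensing dictionary of the same size with property $R(K,\kappa)$.

**Theorem 6:** Fix $\delta,\kappa\in(0,1)$. For all $p\ge1$ and $L\ge2$,

$$\mu^*\asymp\min\{1,\sqrt{p/L}\}, \tag{19}$$

$$1+K_\kappa\asymp1+\sqrt{L/p}, \tag{20}$$

$$c\sqrt{L/p}-1\le K_1\le C\big(\lceil L/p\rceil/\delta\big)^{15}. \tag{21}$$

The constants in (19) and $c>0$ depend only on $\delta$. Those in (20) depend only on $\delta$ and $\kappa$. The constant $C$ is absolute.

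**Proof:** Theorem 5 gives the lower bounds in (20) and (21). It also gives $\mu^*\le\gamma$. Taking $\Psi[i]=Z_0$ gives $\mu^*\le\delta/(1-\delta)$, and the upper bound in (19) follows.

For the lower bound in (19), choose $r$, depending only on $\delta$, with $4\Lambda/\sqrt r\le\delta$. Put $n=\lceil L/(\eta p)\rceil$ and apply Theorems 1 and 2.

For the upper bound in (20), require in addition that $r>16M^4\Lambda$, and increase $n$ to $2rk$ if necessary. Theorem 3 then gives $K_\kappa<km$, which is $O(1+\sqrt{L/p})$.

For the upper bound in (21), take $n=1$ and $A=\lceil L/p\rceil$. Split each support into $A$ sets of at most $p$ blocks. The estimate for $|x^TUy|$ in Theorem 1 then gives $\delta_L\le4A\Lambda/\sqrt r$. Since $\Lambda$ grows only as $\ln^2r$, some power of two $r=O((A/\delta)^{15/7})$ makes this at most $\delta$ and satisfies $r>16\Lambda^3$. Theorem 4 gives $K_1=O(r^7)$. ∎

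The factor $\sqrt p$ is caused by the form of the selection rule. Run the algorithm above with a unit vector $w\in\mathbb C^p$ in place of $I_p$. The same proof gives a vector $\psi_{i,w}$ with

$$\Phi^H[i]\psi_{i,w}=w,\qquad\|\Phi^H[j]\psi_{i,w}\|\le\gamma/\sqrt p\quad(j\ne i).$$

The score $\sup_w|\psi_{i,w}^H\Phi x|$ differs from $\|x[i]\|$ by at most $\gamma p^{-1/2}\sum_j\|x[j]\|$. It therefore selects a correct block for $K$ of order $\sqrt L$, whatever the value of $p$. By Theorem 3, when $p$ is large, no Euclidean norm of linear responses can guarantee this rate with a fixed margin.

## Conclusions

Under a block restricted isometry condition of order $L$ with a fixed constant, the worst-case benefit of a sensing dictionary is governed by $L/p$. We found its exact order for the cross block-coherence and for selection with a fixed margin. A greedy algorithm attains both orders.

Without a margin, we proved that the guaranteed number of blocks is unbounded exactly when $L/p$ is unbounded. The exponents in (21) do not match, and we do not know whether (20) also holds at $\kappa=1$. The constants have not been optimized, and the bases in (5) come from a probabilistic argument. The negative results concern the first selection and do not exclude recovery by additional iterations.
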